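# One Signature Coefficient per Level Determines a Rough Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signature determines a path up to tree-like equivalence, and its linear functionals approximate continuous functions on path space. Both facts concern exponentially many coefficients per level. We show that both survive when almost all of these are discarded. There is an explicit set of words, with at most one word of each length, whose coefficients determine the signature of every weakly geometric $p$-rough path, for every $p\ge1$ and without time augmentation. The same coefficients are universal for $p<3$, and for every $p$ once paths with constant trace are excluded. One may keep as few as $\mathcal O(N/\log N)$ words among the first $N$ levels, and for universality this is essentially optimal. The proof uses powers of a Lyndon word to turn deep coefficients into moments of a scalar path, to which Müntz's theorem applies. As an application, we find up to a constant factor the least width of a tree-shaped linear CDE whose terminal state determines its driver.

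## 1. Introduction

A stream of data, modelled as a path $x:[0,1]\to\mathbb R^d$, is commonly summarised by its *signature* $S(x)$. This is the family of iterated integrals
$$S(x)^w=\int_{0<t_1<\dots<t_n<1}dx^{(w_1)}_{t_1}\cdots dx^{(w_n)}_{t_n},$$
indexed by words $w=w_1\cdots w_n$ in the letters $1,\dots,d$. Two theorems justify this summary. The first is *uniqueness*: the signature determines the path up to tree-like equivalence. It was proved by Chen [5] for irreducible piecewise regular paths, by Hambly and Lyons [8] for paths of bounded variation, and by Boedihardjo, Geng, Lyons and Yang [1] for weakly geometric rough paths; see [14, 15] for recent proofs. The second is *universality*: linear combinations of signature coefficients approximate continuous functions on compact sets of unparameterised paths [4, Theorem 1.4.7].

Level $n$ of the signature has $d^n$ coefficients, so deep levels can only be sampled sparsely. Shmelev and Salvi [16] studied how to compute isolated deep coefficients, motivated by functionals and equations whose expansions happen to be sparse. Software for prescribed sets of words is now available [11]. This leaves open a more basic question. How much is lost by keeping only a sparse collection of coefficients, fixed before seeing either the path or the functional?

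The known reductions for general paths keep exponentially many words. The coefficients of Lyndon words determine all others [12, 13], which leaves about $d^n/n$ at level $n$. Whole levels can be omitted: Schell [15] recovers a path of bounded variation from levels $n-1$ and $n$ as $n\to\infty$. More is known when time is adjoined as a letter $0$. The words with a single non-zero letter then give the time moments of the path, and so determine it [6]. This argument needs a known clock, and these features are linear in the path, so they are not universal. The subsets found in [3], which span the truncated time-augmented signature, save a constant factor. To our knowledge, no set of words of subexponential growth was known to be universal, or to determine all paths of bounded variation.

We show that one coefficient per level is enough. Call a set of words $W$ *rich* if
$$\sum_{k\ge1\,:\;wu^kv\in W}\frac1k=\infty\qquad\text{for all words }w,u,v\text{ with }u\text{ non-empty}.\tag{1.1}$$
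There are rich sets with at most one word of each length, and with only $\mathcal O(N/\log N)$ words of length at most $N$ (Proposition 1.8). Our main result is the following.

**Theorem 3.3** (Sparse Uniqueness). *Let $W$ be rich and $p\ge1$. If two weakly geometric $p$-rough paths satisfy $S(x)^w=S(y)^w$ for all $w\in W$, then $S(x)=S(y)$. In particular, $x$ and $y$ are tree-like equivalent.*

The span of a sparse set of coefficients is not an algebra, so universality no longer follows from uniqueness by the Stone–Weierstrass theorem. It holds nonetheless.

**Theorem 4.4** (Sparse Universality). *Let $W$ be rich, and let $\mathcal K$ be a compact set of signatures of weakly geometric $p$-rough paths of uniformly bounded $p$-variation. Suppose that $p<3$, or that no non-trivial element of $\mathcal K$ is the signature of a path with constant trace. Then the constants and the coefficients indexed by $W$ span a dense subspace of $C(\mathcal K)$.*

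The second alternative covers time-augmented rough paths of any regularity. The count $N/\log N$ cannot be lowered to $N/(\log N)^{1+\varepsilon}$ (Proposition 4.5).

If a set of words is closed under taking prefixes, its coefficients solve a closed linear controlled differential equation (CDE) whose graph is a tree. The *width* of the tree is the largest number of words on one level.

**Theorem 5.1** (Bounded Width). *Let $m=\lfloor p\rfloor$, and let $L_j$ be the number of Lyndon words of length $j$. Some prefix-closed set of width at most $L_1+\dots+L_m$ determines the signature of every weakly geometric $p$-rough path. No prefix-closed set of width less than $L_m-1$ does so.*

For $p<2$ the least width is therefore $d-1$ or $d$. In general it is of order $d^m/m$.

These results are qualitative: we do not claim that a sparse set reaches a given accuracy with fewer features than the truncated signature. They also rely on the theory of reduced paths in [1], and do not give a new proof of it.

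The rest of this section collects the tools we need and describes the method. Section 2 finds, inside any non-constant rough path, a scalar path whose powers are single coefficients. Section 3 uses it to recover segments of the rough path, and proves uniqueness. Section 4 treats universality, Section 5 treats CDEs of bounded width, and Section 6 concludes. Two analytic estimates are proved in the appendices.

### 1.1. Rough Paths and Reduced Paths

Throughout, $d\ge2$, $p\ge1$, $m=\lfloor p\rfloor$ and $R\ge1$. We write $|w|$ for the length of a word, $\bar w$ for its reversal and $\emptyset$ for the empty word. For $g\in T((\mathbb R^d))$, we write $g^w$ for the coefficient of $w$. Tensor products are written by juxtaposition, $\mathbf 1$ is the unit, and the topology is that of coefficientwise convergence.

A series $g$ is *group-like* if $g^\emptyset=1$ and $g^ug^v$ is the sum of $g^w$ over all shuffles $w$ of $u$ and $v$, counted with multiplicity. On group-like series, every polynomial in the coefficients is thus a linear combination of coefficients. Moreover, $(g^{-1})^w=(-1)^{|w|}g^{\bar w}$.

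A *control* is a continuous, superadditive function $\omega(s,t)\ge0$ of $s\le t$ which vanishes for $s=t$.

**Definition 1.1** (Rough Path). A *weakly geometric $p$-rough path* $x$ is a family of group-like series $X_{s,t}$, $0\le s\le t\le1$, which satisfies Chen's relation $X_{s,t}=X_{s,r}X_{r,t}$ and, for some control $\omega$,
$$|X^w_{s,t}|\le\omega(s,t)^{|w|/p}\qquad\text{for all }w\neq\emptyset.\tag{1.2}$$
Its *signature* is $S(x)=X_{0,1}$, and its *trace* is the path $t\mapsto(X^1_{0,t},\dots,X^d_{0,t})$. It has *size at most $R$* if one can take $\omega(0,1)\le R$. We write $\mathcal S_{p,R}$ for the set of signatures of such paths.

By Lyons' extension theorem [10], this is the usual notion, with the path identified with its extension to all levels. Bounded size is equivalent to bounded $p$-variation. We say "rough path" for short, and use the same definitions on any compact interval.

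The increments of a second rough path $y$ are written $Y_{s,t}$. We write $X^w\equiv0$ if $X^w_{s,t}=0$ for all $s\le t$. The *reversal* $\overleftarrow x$ has increments $X_{1-t,1-s}^{-1}$.

**Definition 1.2.** A rough path is *constant* if $X_{s,t}=\mathbf 1$ for all $s\le t$. It is *reduced* if it is constant, or if $X_{s,t}\ne\mathbf 1$ for all $s<t$.

Restrictions and reversals of reduced paths are reduced.

**Theorem 1.3** (Reduced Paths [1, Theorem 1.1, Lemma 4.6 and (4.7)]). *Every element of $\mathcal S_{p,R}$ is the signature of a reduced path of size at most $R$. Two non-constant reduced paths with the same signature differ by an increasing reparameterisation. Two rough paths have the same signature if and only if they are tree-like equivalent.*

### 1.2. Lyndon Words

Words are ordered lexicographically. A non-empty word $\ell$ is a *Lyndon word* if $uv<vu$ whenever $\ell=uv$ with $u,v$ non-empty. Let $\mathcal L_m$ be the set of Lyndon words of length at most $m$. The number $L_j$ of Lyndon words of length $j$ is the dimension of the space of homogeneous Lie polynomials of degree $j$ [13].

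**Theorem 1.4** (Radford [12], see [13, Theorem 6.1]). *Every non-empty word has a unique factorisation $w=\ell_1^{k_1}\cdots\ell_r^{k_r}$ into Lyndon words $\ell_1>\dots>\ell_r$. There are constants $\alpha_u$ such that, for all group-like $g$,*
$$\prod_{j=1}^r\frac{(g^{\ell_j})^{k_j}}{k_j!}=g^w+\sum_{|u|=|w|,\ u<w}\alpha_u\,g^u.\tag{1.3}$$

### 1.3. Müntz Sets and Rich Sets

Let $\Lambda$ be a set of positive integers. Müntz's theorem [2, Section 4.2] states that $1$ and the monomials $a^k$, $k\in\Lambda$, span a dense subspace of $C[0,R]$ if and only if $\sum_{k\in\Lambda}1/k=\infty$.

**Definition 1.5.** We call $\Lambda$ a *Müntz set* if $\sum1/k$ diverges over its even elements and over its odd elements.

If $W$ is rich and $u\neq\emptyset$, then $\{k\ge1:wu^kv\in W\}$ is a Müntz set. This follows from (1.1) for the triples $(w,u^2,v)$ and $(wu,u^2,v)$.

**Lemma 1.6.** *Let $\Lambda$ be a Müntz set, and let $\chi\in C^q[-R,R]$ satisfy $\chi^{(j)}(0)=0$ for $0\le j\le q$. Then $\chi$ is a limit in $C^q[-R,R]$ of linear combinations of $a^k$, $k\in\Lambda$.*

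*Proof.* The exponents $k-q$, for $k\in\Lambda$ with $k>q$, form a Müntz set. Apply Müntz's theorem to the even and odd parts of $\chi^{(q)}$, using the exponents of matching parity. Both parts vanish at $0$, so no constant term is needed. Now integrate $q$ times from $0$. ∎

**Lemma 1.7.** *Countably many sets of positive integers, each with divergent sum of reciprocals, have pairwise disjoint subsets with the same property.*

*Proof.* Visit the sets in an order in which each occurs infinitely often. On each visit, select finitely many elements of the current set, larger than all those selected before, whose reciprocals sum to at least $1$. ∎

**Proposition 1.8.** *Suppose that $\sum1/n$ diverges over the intersection of $\Lambda$ with every infinite arithmetic progression. Then there is a rich set with at most one word of each length, and with all lengths in $\Lambda$. In particular, it may have $\mathcal O(N/\log N)$ words of length at most $N$.*

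*Proof.* Apply Lemma 1.7 to the sets $\Lambda\cap\{|wv|+k|u|:k\ge1\}$, one for each triple $(w,u,v)$. For each length $n$ allotted to a triple, take the word $wu^kv$ of that length. Since $1/k\ge1/n$, condition (1.1) holds. For the last claim, let $\Lambda$ consist of the integers in $\bigcup_{j\ge1}[2^j,\,2^j+2^j/j]$. ∎

**Example 1.9.** Enumerate the triples as $(w_j,u_j,v_j)_{j\ge0}$. For $n\ge2$, let $2^j$ be the largest power of $2$ dividing $\lfloor\log_2n\rfloor$. At level $n$, keep the word $w_ju_j^kv_j$ of length $n$, if there is one. Each triple receives infinitely many dyadic blocks of levels, and each block contributes $\log2+o(1)$ to (1.1). This set is therefore rich.

### 1.4. Methodology

For a path of bounded variation and a non-empty word $v$,
$$S(x)^{1^kv}=-\int_0^1\frac{A_t^k}{k!}\,d_tX^v_{t,1},\qquad A_t=x^{(1)}_t-x^{(1)}_0.\tag{1.4}$$
As $k$ varies, these coefficients lie on different levels, and they are the moments of a single measure on the real line. By Müntz's theorem, a sparse set of moments determines this measure away from $0$.

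For rough paths this is not enough, because the whole trace may be constant. The pure area path $X_{s,t}=\exp((t-s)[e_1,e_2])$ has coefficient zero at every word beginning with $11$ or $22$. We therefore solve two problems.

1. *Channel isolation.* Find a word $\ell$ that can play the role of the letter $1$ in (1.4), with $A_t=X^\ell_{0,t}$ non-constant.
2. *Segment isolation.* Recover, from a sparse set of the resulting moments, the part of the path after $A$ first moves.

Reversing time then recovers the part of the path before $A$ last moves. The two parts overlap, and together they determine the path.

## 2. Channel Isolation

We compare words of different lengths through their periodic expansions in base $b=d+1$.

**Definition 2.1.** The *value* of a non-empty word $w=w_1\cdots w_n$ is
$$[w]=\frac{w_1b^{n-1}+\dots+w_n}{b^n-1}\in[1/d,\,1].$$

For words of equal length, $u<w$ if and only if $[u]<[w]$. The value $1$ is attained only by powers of the letter $d$. A direct calculation gives
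$$[uv]=\theta[u]+(1-\theta)[v],\qquad\theta=\frac{b^{|v|}(b^{|u|}-1)}{b^{|uv|}-1}\in(0,1),\tag{2.1}$$
$$[vu]-[uv]=\frac{(b^{|u|}-1)(b^{|v|}-1)}{b^{|uv|}-1}\,\big([v]-[u]\big).\tag{2.2}$$
By (2.1), every factorisation of $w$ into non-empty words has a factor of value at most $[w]$.

**Lemma 2.2.** *Let $x$ be a rough path and $c\in\mathbb R$. Suppose that $X^h\equiv0$ for every $h\in\mathcal L_m$ with $[h]<c$. Then $X^w\equiv0$ for every non-empty word $w$ with $[w]<c$.*

*Proof.* We use induction on $|w|$ and, for fixed length, on the lexicographic order.

Suppose $|w|\le m$. Some Lyndon factor of $w$ has value less than $c$, so the left side of (1.3) vanishes at $g=X_{s,t}$. Each word $u$ in the sum has $[u]<[w]$, so $X^u\equiv0$ by induction. Hence $X^w\equiv0$.

Suppose $|w|>m$. In any factorisation $w=uv$ into non-empty words, one factor has value less than $c$. By induction, Chen's relation reduces to $X^w_{s,t}=X^w_{s,r}+X^w_{r,t}$. Since $|w|/p>1$, summing (1.2) over finer and finer partitions gives $X^w\equiv0$. ∎

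**Definition 2.3.** Let $\ell\in\mathcal L_m$. A rough path is *$\ell$-flat* if $X^h\equiv0$ for every $h\in\mathcal L_m$ with $[h]<[\ell]$. Its *$\ell$-channel* is then the scalar path $A_t=X^\ell_{0,t}$.

Every rough path is $1$-flat. The pure area path above is $12$-flat, with $12$-channel $A_t=t$.

**Proposition 2.4** (Channel Isolation).

1. *If the rough paths $x,y$ are not both constant, there is $\ell\in\mathcal L_m$ such that both are $\ell$-flat and at least one has a non-constant $\ell$-channel.*
2. *Let $x$ be $\ell$-flat with $\ell$-channel $A$. For all $k\ge0$ and every non-empty proper prefix $u$ of $\ell$,*
$$X^{\ell^k}_{s,t}=\frac{(A_t-A_s)^k}{k!},\qquad X^{\ell^ku}\equiv0.\tag{2.3}$$
3. *In this case $\overleftarrow x$ is also $\ell$-flat, with $\ell$-channel $t\mapsto A_{1-t}-A_1$.*

*Proof.* We begin with part 2. Write $\ell=uv$. As $\ell$ is a Lyndon word, $[uv]<[vu]$, so $[u]<[v]$ by (2.2). Then (2.1) gives $[u]<[\ell]$, and hence $[\ell^ku]<[\ell]$. Lemma 2.2 yields $X^{\ell^ku}\equiv0$. The case $k=0$ and Chen's relation give $X^\ell_{s,t}=A_t-A_s$. Finally, apply (1.3) to $w=\ell^k$. Every word in the sum has value less than $[\ell^k]=[\ell]$, so the sum vanishes.

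For part 1, Lemma 2.2 with $c=2$ shows that some $\ell\in\mathcal L_m$ has $X^\ell\not\equiv0$ or $Y^\ell\not\equiv0$. Choose such a word of least value.

For part 3, write $X_{s,t}^{-1}=\sum_j(\mathbf 1-X_{s,t})^j$. Its coefficient at $w\neq\emptyset$ is a signed sum of products over the factorisations of $w$ into non-empty words. If $[w]<[\ell]$, every product vanishes by Lemma 2.2. If $w=\ell$, every product with at least two factors vanishes by (2.3), which leaves $-X^\ell_{s,t}$. ∎

## 3. Segment Isolation

We now extend (1.4) to $\ell$-flat rough paths, with smooth functions in place of $a^k/k!$ and of the coefficient $g^v$.

A *cylinder function of depth $N$* is a function $F(g)=\phi\big((g^w)_{1\le|w|\le N}\big)$ on group-like series, with $\phi$ smooth. Let $\|F\|$ be the $C^{m+1}$ norm of $\phi$ on the cube of half-side $(N+1)R^N$ centred at $0$. For smooth $\chi:\mathbb R\to\mathbb R$, let $\|\chi\|$ be its norm in $C^m[-R,R]$.

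**Proposition 3.1.** *Let $x$ be $\ell$-flat, of size at most $R$, with $\ell$-channel $A$. There are real numbers $I^x_{s,t}(\chi,F)$, bilinear in $(\chi,F)$ and additive over adjacent intervals, with the following properties.*

1. *$|I^x_{0,1}(\chi,F)|\le C\|\chi\|\|F\|$, where $C$ depends only on $d,p,R,N$.*
2. *If $\chi(a)=a^k/k!$ and $F(g)=g^v$ with $v\ne\emptyset$, then $I^x_{0,1}(\chi,F)=S(x)^{\ell^kv}$.*
3. *If $\phi$ is constant on a neighbourhood of the truncations of $\{X_{r,1}:s\le r\le t\}$, then $I^x_{s,t}(\chi,F)=0$.*
4. *If $\chi=1$ on a neighbourhood of $A([s,t])$, then $I^x_{s,t}(\chi,F)=F(X_{s,1})-F(X_{t,1})$.*

*Proof.* See Appendix A. ∎

Let $\Gamma_y=\{Y_{s,1}:0\le s\le1\}$ be the set of signatures of terminal segments of $y$. It is compact and contains $\mathbf 1$. The use of cut-off functions in the next proof is adapted from [1, Lemma 4.6].

**Proposition 3.2** (Segment Isolation). *Let $x,y$ be reduced and $\ell$-flat, and let $A$ be the $\ell$-channel of $x$. Suppose that for each non-empty word $v$ there is a Müntz set of exponents $k$ with $S(x)^{\ell^kv}=S(y)^{\ell^kv}$. Then $X_{t,1}\in\Gamma_y$ whenever $A_t\ne0$.*

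*Proof.* Let $R$ bound the sizes of both paths. We first claim that
$$I^x_{0,1}(\chi,F)=I^y_{0,1}(\chi,F)\tag{3.1}$$
for every smooth $\chi$ vanishing near $0$ and every cylinder function $F$. For $F(g)=g^v$ with $v\neq\emptyset$, this follows from Lemma 1.6 and parts 1 and 2 of Proposition 3.1. For constant $F$, both sides are zero. By the shuffle identity, (3.1) then holds whenever $\phi$ is a polynomial. Polynomials are dense in $C^{m+1}$ of a cube, so part 1 gives the claim.

Now suppose that $A_t\ne0$ and $X_{t,1}\notin\Gamma_y$. Then $x$ is non-constant and $t<1$. If $X_{r,1}=Y_{s,1}$ for some $r\le t$, then $x|_{[r,1]}$ is a reparameterisation of $y|_{[s,1]}$ by Theorem 1.3. This would put $X_{t,1}$ in $\Gamma_y$, so there is no such $r$.

Choose $t'\in(t,1)$ such that $A$ has no zero on $[t,t']$. Since $r\mapsto X_{r,1}$ is injective, the compact sets
$$E=\{X_{r,1}:r\le t\},\qquad E'=\{X_{r,1}:r\ge t'\}\cup\Gamma_y$$
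are disjoint. By compactness of $E\times E'$, their truncations at some level $N$ are also disjoint. Choose a smooth $\phi$ equal to $1$ near the first truncation and to $0$ near the second. Choose a smooth $\chi$ equal to $1$ near $A([t,t'])$ and to $0$ near $0$.

By part 3 of Proposition 3.1, $I^y_{0,1}$, $I^x_{0,t}$ and $I^x_{t',1}$ all vanish at $(\chi,F)$. By part 4, $I^x_{t,t'}(\chi,F)=1$. This contradicts (3.1). ∎

**Theorem 3.3** (Sparse Uniqueness). *Let $W$ be rich and $p\ge1$. If two weakly geometric $p$-rough paths satisfy $S(x)^w=S(y)^w$ for all $w\in W$, then $S(x)=S(y)$. In particular, $x$ and $y$ are tree-like equivalent.*

*Proof.* By Theorem 1.3 we may assume that $x$ and $y$ are reduced, and we may assume that they are not both constant. Take $\ell$ from Proposition 2.4, and let $A$ and $B$ be the $\ell$-channels of $x$ and $y$. By symmetry, suppose that $A$ is non-constant, and put $t_0=\inf\{t:A_t\ne0\}<1$.

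*The initial segments agree.* The reversed paths are reduced and $\ell$-flat, and
$$S(\overleftarrow x)^{\ell^kv}=(-1)^{|\ell^kv|}S(x)^{\bar v\bar\ell^k}.$$
The same identity holds for $y$. As $W$ is rich, Proposition 3.2 applies to $\overleftarrow x$ and $\overleftarrow y$. It shows that whenever $A_t\ne A_1$, there is $s$ with $X_{0,t}=Y_{0,s}$.

By the intermediate value theorem, we may pick $t$ with $A_t\notin\{0,A_1\}$. Then $t>t_0$, and $x|_{[0,t]}$ is a reparameterisation of some $y|_{[0,s]}$. Hence $B$ is also non-constant, and the reparameterisation takes $t_0$ to $s_0=\inf\{r:B_r\ne0\}$. Therefore
$$X_{0,t_0}=Y_{0,s_0}.\tag{3.2}$$

*The terminal segments agree.* Apply Proposition 3.2 to $x$ and $y$, at times $t\downarrow t_0$ with $A_t\ne0$. Since $\Gamma_y$ is closed, $X_{t_0,1}=Y_{\sigma,1}$ for some $\sigma$. Thus $x|_{[t_0,1]}$ is a reparameterisation of $y|_{[\sigma,1]}$. In particular, $B$ is non-constant on every interval $[\sigma,\sigma+\varepsilon]$, so $\sigma\ge s_0$.

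Exchanging $x$ and $y$ gives $Y_{s_0,1}=X_{\tau,1}$ for some $\tau\ge t_0$. The reparameterisation of $[t_0,1]$ onto $[\sigma,1]$ takes $\tau$ to a time $\sigma'\ge\sigma$, with $Y_{\sigma',1}=X_{\tau,1}=Y_{s_0,1}$. Since $y$ is reduced and non-constant, $\sigma'=s_0$. Hence $\sigma=s_0$, that is,
$$X_{t_0,1}=Y_{s_0,1}.\tag{3.3}$$

Multiplying (3.2) and (3.3) gives $S(x)=S(y)$. ∎

**Remark 3.4.** The proof uses only words of the forms $\ell^kv$ and $v\bar\ell^k$ with $\ell\in\mathcal L_m$. Repetitions in the middle of a word are used in the next section.

## 4. Sparse Universality

We argue by duality. Let $\mu$ be a finite signed Borel measure on $T((\mathbb R^d))$ concentrated on $\mathcal S_{p,R}$. "Almost every" refers to $|\mu|$. For $g\in\mathcal S_{p,R}$, let $x_g$ be a reduced path of size at most $R$ with signature $g$.

The group-like series with $|g^w|\le R^{|w|}$ for all $w$ form a compact set containing $\mathcal S_{p,R}$. By the Stone–Weierstrass theorem, a signed measure on this set is zero if it annihilates every coefficient, including the constant $g^\emptyset$.

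**Lemma 4.1.** *Let $x_g$ be $\ell$-flat for almost every $g$. Suppose that, for all words $v\ne\emptyset$ and $h$,*
$$\int g^{\ell^kv}\,g^h\,d\mu(g)=0\qquad\text{for all sufficiently large }k,\tag{4.1}$$
*where the threshold may depend on $v$ and $h$. Then $x_g$ has zero $\ell$-channel for almost every $g$.*

*Proof.* Fix $j>m$ and words $v\neq\emptyset$ and $h$. Apply Lemma 1.6 to $\chi(a)=a^j/j!$, with $q=m$ and the exponents in (4.1). By parts 1 and 2 of Proposition 3.1, $g^{\ell^jv}$ is a limit of linear combinations of the corresponding $g^{\ell^kv}$, uniformly over those $g$ for which $x_g$ is $\ell$-flat. Hence $\int g^{\ell^jv}g^h\,d\mu=0$.

Since $h$ is arbitrary, the measure $g^{\ell^jv}\,d\mu$ is zero. So almost every $g$ satisfies $g^{\ell^jv}=0$ for all $j>m$ and all $v\ne\emptyset$. For such $g$, apply Proposition 3.2 to $x_g$ and the constant path. If $A_t\ne0$, then $X_{t,1}=\mathbf 1$, and so $t=1$. By continuity, $A=0$. ∎

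Shuffling with $h$ can place letters on both sides of the repeated block. To obtain (4.1) we therefore need an estimate for repetitions in the middle of a word. It is essential that the exponent $2p$ below does not depend on the surrounding words.

**Lemma 4.2.** *Let $i$ be a letter and $w,v$ be words. For $g\in\mathcal S_{p,R}$, the series $\Phi_g(\lambda)=\sum_{k\ge0}\lambda^kg^{wi^kv}$ is entire, and*
$$|\Phi_g(\lambda)|\le C(1+|\lambda|)^{2p}e^{R|\operatorname{Re}\lambda|},\qquad\sum_{k\ge0}|\lambda^kg^{wi^kv}|\le C(1+|\lambda|)^{2p}e^{R|\lambda|},\tag{4.2}$$
*where $C$ depends only on $p,R,|w|,|v|$.*

*Proof.* See Appendix B. ∎

**Proposition 4.3.** *Suppose that, for every letter $i$ and all words $w,v$, we have $\int g^{wi^kv}\,d\mu=0$ for $k$ in a Müntz set. Then $x_g$ has constant trace for almost every $g$.*

*Proof.* By Lemma 4.2, the function
$$\Psi(\lambda)=\int\Phi_g(\lambda)\,d\mu=\sum_k\lambda^k\int g^{wi^kv}\,d\mu$$
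is entire and obeys the first bound in (4.2), with a different constant. By the Paley–Wiener–Schwartz theorem [9, Theorem 7.3.1], any entire function with such a bound has the form $\langle T,e^{\lambda a}\rangle$ for a distribution $T$ supported in $[-R,R]$.

This distribution is continuous for the norm of $C^q[-R-1,R+1]$, for some $q$. It annihilates $a^k$ for $k$ in a Müntz set, and hence for all $k>q$ by Lemma 1.6. So $\Psi$ is a polynomial. By the bound on the imaginary axis, its degree is at most $2p$.

Put $K=\lfloor2p\rfloor+1$. Since $w$ and $v$ were arbitrary, $\mu$ annihilates the coefficient of every word containing $K$ consecutive letters $i$. In a shuffle of $i^kv$ with $h$, the block $i^k$ is cut into at most $|h|+1$ runs. If $k\ge K(|h|+1)$, one of them has length at least $K$. Thus (4.1) holds with $\ell=i$.

Every path is $1$-flat, so Lemma 4.1 shows that the first component of the trace is constant almost everywhere. Relabelling the letters gives the same for the other components. ∎

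**Theorem 4.4** (Sparse Universality). *Let $W$ be rich and $\mathcal K\subset\mathcal S_{p,R}$ be compact. Suppose that $p<3$, or that no element of $\mathcal K\setminus\{\mathbf 1\}$ is the signature of a path with constant trace. Then the constants and the functions $g\mapsto g^w$, $w\in W$, span a dense subspace of $C(\mathcal K)$.*

*Proof.* Let $\mu$ be a finite signed measure on $\mathcal K$ which annihilates these functions. By the Hahn–Banach and Riesz theorems, we must show that $\mu=0$. As $\mu$ has total mass zero, it suffices to show that it is concentrated on $\{\mathbf 1\}$.

By Proposition 4.3, almost every $x_g$ has constant trace. This settles the second alternative. It also settles $p<2$, since a path with constant trace is then constant by Lemma 2.2.

Let $2\le p<3$, and let $x$ have constant trace. Then $X^w\equiv0$ whenever $|w|$ is odd. Indeed, if $|w|\ge3$ is odd, every splitting of $w$ into two non-empty words has a shorter odd factor. By induction $X^w$ is additive, and it vanishes because $|w|>p$.

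Read the words of even length as words in the alphabet of $d^2$ pairs. The family $X_{s,t}$ then satisfies Chen's relation over $\mathbb R^{d^2}$, and it satisfies (1.2) with $p/2$ in place of $p$. Since $p/2<2$, the uniqueness part of the extension theorem [10] identifies it with the iterated Young integrals of $t\mapsto(X^{ij}_{0,t})_{i,j}$. It is therefore a weakly geometric $(p/2)$-rough path with the same control, and it is reduced if $x$ is.

This rereading is a homeomorphism from the series with zero odd levels onto $T((\mathbb R^{d^2}))$, so it transports both $\mu$ and $|\mu|$. As $W$ contains $w(ij)^kv$ for $k$ in a Müntz set, Proposition 4.3 applies in the new alphabet. Hence $X^{ij}\equiv0$ for all $i,j$ along almost every $x_g$. By Lemma 2.2, almost every $x_g$ is constant. ∎

The same proof applies to a difference of probability measures. For $p<3$, the law of a random element of $\mathcal S_{p,R}$ is thus determined by one coefficient per level of its expected signature.

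### 4.1. Sharpness and the Remaining Case

Say that $W$ is *universal for $p$* if the conclusion of Theorem 4.4 holds for every $R$ and every compact $\mathcal K\subset\mathcal S_{p,R}$.

**Proposition 4.5.** *If $W$ is universal for some $p$, then the lengths of its non-empty words form a Müntz set. In particular, it cannot have only $\mathcal O(N/(\log N)^{1+\varepsilon})$ words of length at most $N$. Conversely, for $p<2$ and any Müntz set $\Lambda$, there is a universal set with at most one word of each length and with all lengths in $\Lambda$.*

*Proof.* On $\{\exp(ae_1):|a|\le1\}$, each coefficient at level $n$ is either $0$ or $a^n/n!$. The first claim follows from Müntz's theorem, applied to even and odd parts. The second follows by partial summation.

For the converse, use Lemma 1.7 to allot disjoint Müntz subsets of $\Lambda$ to the triples $(w,i,v)$ with $i$ a letter. Take the words $wi^kv$ of the allotted lengths. For $p<2$, the proof of Theorem 4.4 uses no others. ∎

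We do not know whether rich sets are universal for $p\ge3$ when paths with constant trace are allowed. Growth barely faster than polynomial is, however, always enough.

**Proposition 4.6.** *Let $\varphi(n)\to\infty$. There is a set with at most $n^{\varphi(n)}$ words at each level $n\ge1$ which is universal for every $p$.*

*Proof.* Enumerate the triples $(\ell_j,v_j,h_j)_{j\ge1}$ consisting of a Lyndon word, a non-empty word and a word. As $k$ varies, the shuffles of $\ell_j^kv_j$ with $h_j$ contain at most $n^{|h_j|}$ words of length $n$. Keep those of length at least $n_j$, where $n_j$ is so large that $n^{|h_j|}\le2^{-j}n^{\varphi(n)}$ for all $n\ge n_j$. The union over $j$ has the required growth.

A measure annihilating this set satisfies (4.1) for every Lyndon word. Apply Lemma 4.1 to the words of $\mathcal L_m$ in increasing order of value. Each application supplies the flatness needed for the next. By Lemma 2.2, almost every $x_g$ is constant, and we conclude as before. ∎

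## 5. Example: State-Space Models of Bounded Width

Shmelev and Salvi [16, Section 5] relate sparse sets of coefficients to linear CDEs on sparse graphs. We ask how thin such a system can be if it is to lose no information about its driver.

Let $W$ be prefix-closed. The states $z^w_t=X^w_{0,t}$, $w\in W$, then solve
$$z^\emptyset_t=1,\qquad dz^{wi}_t=z^w_t\,dx^{(i)}_t,\qquad z^{wi}_0=0\qquad(wi\in W).\tag{5.1}$$
Each state has a single input, so the graph of the system is a tree. Call $W$ *determining for $p$* if the terminal state $(z^w_1)_{w\in W}$ determines $S(x)$ among weakly geometric $p$-rough paths.

**Theorem 5.1** (Bounded Width). *Let $D=L_1+\dots+L_m$.*

1. *There is a prefix-closed set, determining for $p$, with at most $D$ words on each level.*
2. *Every prefix-closed set which is determining for $p$ has at least $L_m-1$ words on each level $n\ge m$.*

*Proof.* *Construction.* For each $\ell\in\mathcal L_m$ other than the letter $d$, include the *spine* of all prefixes of $\ell\ell\ell\cdots$. Include also the letter $d$.

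Next, list the triples $(\ell,v,\epsilon)$, with $\ell$ as above, $v\ne\emptyset$ and $\epsilon\in\{0,1\}$, so that each occurs infinitely often. At each step, choose finitely many integers $k\ge2$ with $k\equiv\epsilon\pmod{2|v|}$ and $\sum1/k\ge1$. Take them so large that $k|\ell|$ exceeds every level used at earlier steps. For each such $k$, include the *branch* of words $\ell^kv'$, where $v'$ runs over the non-empty prefixes of $v$.

The resulting set $W$ is prefix-closed. There are $D-1$ spines, distinct branches occupy disjoint sets of levels, and level $1$ has at most $d\le D$ words. So the width is at most $D$. For each $\ell$ and $v$ as above, $\ell^kv\in W$ for $k$ in a Müntz set.

*The set is determining.* Let $x,y$ be reduced paths whose coefficients agree on $W$. We first remove their longest common terminal segment. Put $t_*=\min\{t:X_{t,1}\in\Gamma_y\}$, and write $g=X_{t_*,1}=Y_{s_*,1}$. Let $x'=x|_{[0,t_*]}$ and $y'=y|_{[0,s_*]}$, where a path on a degenerate interval is regarded as constant. Then
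$$S(x')-S(y')=\big(S(x)-S(y)\big)\,g^{-1}.$$
Since $W$ is prefix-closed, the coefficients of $x'$ and $y'$ also agree on $W$. By the minimality of $t_*$, we have $\Gamma_{x'}\cap\Gamma_{y'}=\{\mathbf 1\}$.

It suffices to show that $S(x')=S(y')$. This is clear if both paths are constant. Otherwise take $\ell$ from Proposition 2.4. If $\ell$ is the letter $d$, then Lemma 2.2 and (2.3) show that both signatures have the form $\exp(ae_d)$. They agree because $d\in W$. For any other $\ell$, one of the two $\ell$-channels is non-zero at an interior time. Proposition 3.2 then gives an element of $\Gamma_{x'}\cap\Gamma_{y'}$ other than $\mathbf 1$, which is impossible.

*Lower bound.* Suppose that $W$ has at most $L_m-2$ words at some level $n\ge m$. Let $U$ be the set of their prefixes of length $m$. Every word of $W$ of length at least $n$ begins with a word of $U$. By counting dimensions, there are linearly independent homogeneous Lie polynomials $P,Q$ of degree $m$ whose coefficients vanish on $U$.

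The families $\exp(\pm(t-s)P)$ and $\exp(\pm(t-s)Q)$ are weakly geometric $p$-rough paths. By concatenation, the series
$$g_0=e^Q,\qquad g_{j+1}=e^Pg_je^{-P}g_j^{-1}$$
are signatures of such paths. By induction, $g_n=\mathbf 1+\operatorname{ad}_P^n(Q)+\text{higher levels}$. Distinct monomials in $P$ and $Q$ are linearly independent, so $\operatorname{ad}_P^n(Q)\ne0$ and $g_n\ne\mathbf 1$.

However, $g_n-\mathbf 1$ vanishes on all words of length at most $n$. It is a series in $P$ and $Q$, so it also vanishes on all words beginning with a word of $U$. Thus $g_n$ and $\mathbf 1$ agree on $W$, and $W$ is not determining. ∎

The number $D$ is the dimension of the step-$m$ free nilpotent group, in which a $p$-rough path takes its values. For a piecewise linear driver with $L$ pieces, Chen's relation computes the first $N$ levels of this system in $\mathcal O(LDN^2)$ operations.

### 5.1. The Planar Case

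Let $d=2$ and $p<2$. The tree consists of the letter $2$, the spine $1,11,111,\dots$, and one branch at a time. Two scalar equations per level therefore determine every planar path of finite $p$-variation, up to tree-like equivalence.

This tree cannot see the pure area path, since each of its words of length at least $2$ begins with $11$. For $2\le p<3$ one adds the spine $1,12,121,\dots$ and shares the branches between the two spines. Three equations per level then suffice for every planar rough path of Brownian regularity.

## 6. Conclusion

A fixed list with at most one signature coefficient per level determines every weakly geometric rough path up to tree-like equivalence. The same list is universal for $p<3$, and for all $p$ in the time-augmented setting. If the coefficients must solve a closed linear system, bounded width still suffices, and the least width is of order $d^{\lfloor p\rfloor}/\lfloor p\rfloor$. Sparse collections of deep coefficients therefore need no sparsity assumption on the target in order to be fully expressive.

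Three questions remain open. The first is whether rich sets are universal for $p\ge3$ without a condition on the trace. The second is whether the divergence of $\sum_{w\in W\setminus\{\emptyset\}}1/|w|$, which is necessary for universality, is also necessary for uniqueness. The third is which sparse sets give the best rates of approximation and the best stability under noise.

## Appendix A. Proof of Proposition 3.1

The construction follows the pattern of integration of controlled paths [7]. We use the sewing lemma [7, 10] in the following form. Suppose that
$$|\Xi_{s,t}-\Xi_{s,r}-\Xi_{r,t}|\le K\omega(s,t)^\gamma\qquad(s\le r\le t)$$
for a control $\omega$ and some $\gamma>1$. Then the Riemann sums of $\Xi$ over $[s,t]$ converge as the mesh tends to zero. Their limit $I_{s,t}$ is additive, and $|I_{s,t}-\Xi_{s,t}|\le C_\gamma K\omega(s,t)^\gamma$.

We take $\gamma=(m+1)/p$. Unless stated otherwise, implied constants depend only on $d,p,R,N$. Note that $|A_t|\le R$, because $|\ell|\le p$ and $R\ge1$.

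*Step 1: Taylor expansion of $F$.* For a word $u=u_1\cdots u_j$, define
$$D_uF(g)=\frac{\partial^j}{\partial\theta_1\cdots\partial\theta_j}F\big(e^{\theta_1e_{u_1}}\cdots e^{\theta_je_{u_j}}g\big)\Big|_{\theta=0},$$
and put $D_\emptyset F=F$. This depends only on the values of $F$ on group-like series. If $F(g)=g^v$, then $D_uF(g)=g^{v'}$ when $v=uv'$, and $D_uF=0$ when $u$ is not a prefix of $v$.

We claim that, for $|u|+q\le m$ and $r\le t$,
$$D_uF(X_{r,1})=\sum_{|w|\le q}X^w_{r,t}\,D_{uw}F(X_{t,1})+\mathcal O\big(\|F\|\,\omega(r,t)^{(q+1)/p}\big).\tag{A.1}$$
Put $\varepsilon=\omega(r,t)^{1/p}$, which we may assume is positive. Let $h_\theta$ be the group-like series with coefficients $(\theta/\varepsilon)^{|w|}X^w_{r,t}$, and put $\psi(\theta)=D_uF(h_\theta X_{t,1})$. Then $\psi(\varepsilon)=D_uF(X_{r,1})$.

For $0\le\theta\le\varepsilon$, the truncation of $h_\theta X_{t,1}$ lies in the cube that defines $\|F\|$. Its entries are polynomials in $\theta$ with bounded coefficients, by (1.2). Since $|u|+q+1\le m+1$, it follows that $\psi^{(q+1)}=\mathcal O(\|F\|)$ on $[0,\varepsilon]$. Moreover, for $j\le q$,
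$$\frac{\psi^{(j)}(0)}{j!}=\varepsilon^{-j}\sum_{|w|=j}X^w_{r,t}\,D_{uw}F(X_{t,1}).$$
This is immediate when $F$ is a single coefficient. It extends to polynomial $\phi$ by the shuffle identity, and to smooth $\phi$ by density. Taylor's theorem now gives (A.1).

*Step 2: Sewing.* Define
$$\Xi_{s,t}=\sum_{\substack{j\ge0,\ u\ne\emptyset\\|\ell^ju|\le m}}\chi^{(j)}(A_s)\,X^{\ell^ju}_{s,t}\,D_uF(X_{t,1}).$$
For $s\le r\le t$, any $j\ge0$ and any $u\ne\emptyset$, Chen's relation and (2.3) give
$$X^{\ell^ju}_{s,t}=\sum_{i=0}^j\frac{(A_r-A_s)^{j-i}}{(j-i)!}X^{\ell^iu}_{r,t}+\sum_{\substack{u=u'w\\u'\ne\emptyset}}X^{\ell^ju'}_{s,r}X^w_{r,t}.\tag{A.2}$$
Here flatness has removed every splitting that falls inside a copy of $\ell$. Substituting (A.2) and re-indexing, we obtain
$$\begin{aligned}\Xi_{s,t}={}&\sum_{j,u}\Bigg[\sum_{i\ge0\,:\,|\ell^{j+i}u|\le m}\chi^{(j+i)}(A_s)\frac{(A_r-A_s)^i}{i!}\Bigg]X^{\ell^ju}_{r,t}\,D_uF(X_{t,1})\\&+\sum_{j,u}\chi^{(j)}(A_s)\,X^{\ell^ju}_{s,r}\Bigg[\sum_{|w|\le m-|\ell^ju|}X^w_{r,t}\,D_{uw}F(X_{t,1})\Bigg],\end{aligned}$$
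where $(j,u)$ has the same range as in the definition of $\Xi$.

The first bracket equals $\chi^{(j)}(A_r)+\mathcal O(\|\chi\|\,|A_r-A_s|^{i_*})$, where $i_*$ is the least $i$ with $|\ell^{j+i}u|>m$. This uses $j+i_*\le m$ derivatives of $\chi$. By (1.2) and (2.3), the error multiplied by $X^{\ell^ju}_{r,t}$ is $\mathcal O(\|\chi\|\,\omega(s,t)^\gamma)$.

By (A.1), the second bracket equals $D_uF(X_{r,1})$ up to an error which, multiplied by $X^{\ell^ju}_{s,r}$, is $\mathcal O(\|F\|\,\omega(s,t)^\gamma)$. Therefore
$$\Xi_{s,t}=\Xi_{r,t}+\Xi_{s,r}+\mathcal O\big(\|\chi\|\|F\|\,\omega(s,t)^\gamma\big).$$
Let $I^x_{s,t}(\chi,F)$ be the limit given by the sewing lemma. It is bilinear and additive. Since $\Xi_{0,1}=\mathcal O(\|\chi\|\|F\|)$, part 1 follows.

*Step 3: Identification.* Let $\chi(a)=a^k/k!$ and $F(g)=g^v$ with $v\neq\emptyset$. Put
$$G_t=\sum_{v=uv',\ u\ne\emptyset}X^{\ell^ku}_{0,t}\,X^{v'}_{t,1}.$$
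Then $G_0=0$ and $G_1=S(x)^{\ell^kv}$. Apply (A.2) at the times $0\le s\le t$. By Chen's relation, its second sum contributes exactly $G_s$. Hence
$$G_t-G_s=\sum_{j=0}^k\ \sum_{v=uv',\ u\ne\emptyset}\chi^{(j)}(A_s)\,X^{\ell^ju}_{s,t}\,X^{v'}_{t,1}.$$
This differs from $\Xi_{s,t}$ by finitely many terms with $|\ell^ju|>m$. They are $\mathcal O(\omega(s,t)^\gamma)$, with a constant that may also depend on $k$. Summing over partitions proves part 2.

*Step 4: Locality.* Under the hypothesis of part 3, $\Xi$ vanishes on every subinterval of $[s,t]$. Under the hypothesis of part 4, only the terms with $j=0$ remain. Then (A.1), with $u=\emptyset$ and $q=m$, gives
$$\Xi_{r,r'}=F(X_{r,1})-F(X_{r',1})+\mathcal O\big(\|F\|\,\omega(r,r')^\gamma\big)\qquad(s\le r\le r'\le t).$$
The main terms of the Riemann sums telescope, which proves part 4. ∎

## Appendix B. Proof of Lemma 4.2

Let $x$ have signature $g$ and a control with $\omega(0,1)\le R$. Fix $\lambda\in\mathbb C$, and put $\delta=(2+2|\lambda|)^{-p}$. By continuity and superadditivity, there is a partition $0=t_0<\dots<t_M=1$ with $\omega(t_{a-1},t_a)\le\delta$ for all $a$, and with $M\le1+R/\delta$.

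For $k\ge1$, expand $X^{wi^kv}_{0,1}$ over this partition by Chen's relation. Group the terms according to the intervals $a\le b$ which receive the first and the last letter of the block $i^k$. For $a<b$, the terms are
$$X^{w'}_{0,t_{a-1}}\;X^{w''i^{k_1}}_{t_{a-1},t_a}\;X^{i^{k_2}}_{t_a,t_{b-1}}\;X^{i^{k_3}v'}_{t_{b-1},t_b}\;X^{v''}_{t_b,1},$$
where $w=w'w''$, $v=v'v''$ and $k=k_1+k_2+k_3$, with $k_1,k_3\ge1$ and $k_2\ge0$.

Multiply by $\lambda^k$ and sum over $k_1,k_2,k_3$. By (1.2) and the choice of $\delta$, the series in $k_1$ and $k_3$ are each dominated by $\sum_{j\ge1}2^{-j}=1$. By the shuffle identity, the series in $k_2$ is the exponential series of $\lambda X^i_{t_a,t_{b-1}}$. Its sum has modulus at most $e^{R|\operatorname{Re}\lambda|}$, and the moduli of its terms sum to at most $e^{R|\lambda|}$. The product of the two outer factors has modulus at most $R^{|w|+|v|}$.

For $a=b$, the terms are $X^{w'}_{0,t_{a-1}}X^{w''i^kv'}_{t_{a-1},t_a}X^{v''}_{t_a,1}$. The series in $k$ is again dominated by $\sum_{j\ge1}2^{-j}$.

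There are at most $M^2\le C(1+|\lambda|)^{2p}$ pairs $(a,b)$, and $(|w|+1)(|v|+1)$ splittings of $w$ and $v$. The term $k=0$ has modulus at most $R^{|w|+|v|}$. This proves both bounds in (4.2), and the second shows that $\Phi_g$ is entire. ∎
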